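# The Price of Multi-Class Rademacher Penalization without Complement Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

With two classes, a Rademacher penalty is computed by minimizing training error on relabeled data. The multi-class method of Kääriäinen, Malinen, and Elomaa needs a minimizer that also accepts complement labels. We determine what is lost without one. Suppose that there are $K$ classes and that a black-box minimizer may be run on the sample with at most $t$ ordinary labels per example. Among error bounds that depend on a hypothesis only through its training error, the best obtainable is, in the worst case and asymptotically for fixed $K$, exactly $(K-1)/t$ times the Rademacher bound, truncated at one. One run attains this factor, and subexponentially many runs cannot improve it. We also find the exact price of limiting the length of the runs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same limits hold for polynomial-time procedures that know the hypothesis class. In particular, with three classes, exact risk minimization can be easy on every sample without conflicting labels while the expected penalty is NP-hard to approximate. Finally, if the procedure is shown the sample predictions of the hypothesis to be certified, then for fixed $K$ and $t\le K-2$ the optimal worst-case penalty has order $\sqrt\rho$, where $\rho\ge 6/\sqrt n$ bounds the expected Rademacher penalty on $n$ examples.

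**Keywords:** generalization error bounds, Rademacher complexity, multi-class classification, oracle lower bounds, list decoding

## 1. Introduction

A data-dependent error bound is of practical use only if it can be evaluated. Rademacher penalization meets this requirement in binary classification: one flips a random half of the labels and runs an empirical risk minimization (ERM) algorithm on the result (Koltchinskii, 2001). The algorithm that selects a hypothesis thus also certifies it.

Kääriäinen, Malinen, and Elomaa (2004) extended the method to $K>2$ classes in their study of decision tree pruning. They replace a flipped label by a *complement label*, which is matched by every class except the original one. Their pruning algorithms adapt easily to such labels. For other algorithms they observe that something more than ordinary ERM is called for. We ask how much more.

One remedy is to write each complement label out as $K-1$ ordinary examples. This makes the input about $K/2$ times longer and fills it with conflicting labels. One might hope to avoid both drawbacks by sampling the wrong labels, reweighting the examples, or calling the minimizer many times adaptively. We show that neither drawback can be avoided without loss, and we compute the loss.

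Let each call use at most $t$ labels per example and have room for a fraction $\sigma$ of the sample, in the sense of Definition 1. Let the expected Rademacher penalty be at most $\rho>0$. For fixed parameters and growing sample size, the best error bound that can be guaranteed for all hypotheses of training error at most $\tau$ is

$$
\min\Big\{1,\ \frac{K-1}{t}\Big(\tau+\frac{2\rho}{\sigma}\Big)\Big\}. \tag{1}
$$

One call achieves (1), and no subexponential number of calls does better. Complement labels give $\tau+2\rho$. Plain relabeling therefore multiplies the *whole* bound by $K-1$, training error included, and the loss persists as $\rho$ tends to zero.

The obstacle is not merely a lack of information about the hypothesis class. Using list decoding, we construct explicit classes for which the permitted calls are solved exactly in polynomial time, yet improving on (1) in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

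A procedure can do better if it tailors its calls to the sample predictions of one given hypothesis. Even then, $t\le K-2$ costs a square root. There are classes for which complement labels give a penalty of order $n^{-1/2}$, while polynomially many calls cannot certify less than order $n^{-1/4}$. We match this lower bound, up to a factor depending on $K$, with logarithmically many calls.

Section 2 defines the model, proves the upper bound in (1), and discusses earlier work. Section 3 proves the black-box lower bound and Section 4 its computational counterpart. Section 5 treats a given hypothesis, and Section 6 concludes.

## 2. Rademacher Penalties and Ordinary Risk Minimization

Let $(x_1,y_1),\dots,(x_n,y_n)$ be drawn independently from a distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{0,\dots,K-1\}$. Hypothesis classes are assumed countable. Write $\ell_i(h)=\mathbf 1[h(x_i)\ne y_i]$. The training error of $h$ is $\hat\varepsilon_n(h)=\frac1n\sum_i\ell_i(h)$, and its generalization error is $\varepsilon_P(h)=P(h(x)\ne y)$. For independent uniform signs $r_i$, the Rademacher penalty and its expectation are

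$$
R_n(\mathcal H)=\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n r_i\ell_i(h)\Big|,\qquad \rho_n(\mathcal H)=\mathbf E R_n(\mathcal H).
$$

Put $\eta(\delta,n)=\sqrt{\ln(2/\delta)/(2n)}$. Kääriäinen et al. (2004, Lemma 3) show that with probability at least $1-\delta$ every $h\in\mathcal H$ satisfies

$$
\varepsilon_P(h)\le\hat\varepsilon_n(h)+2R_n(\mathcal H)+5\eta(\delta,n). \tag{2}
$$

**Definition 1** *A* call *assigns to each example a possibly empty set of labels with positive weights. Its* width *is the largest size of these sets, and its* length *is their total size. For $1\le t\le K-1$ and $0<\sigma\le1$, a* $(t,\sigma)$-call *has width at most $t$ and, if $\sigma<1$, length at most $\sigma(t+1)n/2$.*

Let $w(x,y)$ be the total weight that a call places on label $y$ at input $x$. Minimizing the weighted 0/1 error is the same as maximizing the *score* $w(h)=\sum_x w(x,h(x))$. An *ERM oracle* returns the predictions on $x_1,\dots,x_n$ of a maximizer in $\mathcal H$. Calls of width one are the weighted relabelings of subsamples. Throughout,

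$$
p=t/(K-1).
$$

**Definition 2** *A* procedure *receives the sample, makes calls, possibly adaptively and at random, and outputs a number $B$. It is* valid at level $\tau$ *if, for every $\mathcal H$, $P$, and ERM oracle, with probability at least $1-\delta$ all $h\in\mathcal H$ with $\hat\varepsilon_n(h)\le\tau$ have $\varepsilon_P(h)\le B$.*

### 2.1 A Bound from One Call

Give example $i$ its true label if $r_i=-1$ and all $K-1$ wrong labels otherwise, with unit weights. The score is then $\sum_i r_i\ell_i(h)$ plus a known constant. Two calls of width $K-1$ and total length $Kn$ therefore compute $R_n$ exactly. For smaller calls we sample both the examples and the wrong labels.

Let $s=\lfloor\sigma n/2\rfloor\ge1$. Give the first $s$ examples their true labels. Give each of the next $s$ examples a uniformly random $t$-element set $L_i\subseteq\mathcal Y\setminus\{y_i\}$. With unit weights this is a $(t,\sigma)$-call, and its optimal score determines

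$$
\Gamma=\frac1s\max_{h\in\mathcal H}\Big(\sum_{i=s+1}^{2s}\mathbf 1[h(x_i)\in L_i]-\sum_{i=1}^s\ell_i(h)\Big).
$$

We use two standard facts. First, deleting coordinates does not increase $\mathbf E\sup_f|\sum_i r_if_i|$, by Jensen's inequality. Second, if $k$ is even and $b$ is uniform among the sign vectors with sum zero, then for any set of vectors $f\in[0,1]^k$,

$$
\mathbf E\sup_f\Big|\sum_i b_if_i\Big|\le\mathbf E\sup_f\Big|\sum_i r_if_i\Big|+\sqrt k. \tag{3}
$$

Indeed, $b$ is obtained from $r$ by reversing $|\sum_i r_i|/2$ randomly chosen majority signs.

**Theorem 3** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\varepsilon_P(h)\le\big(\hat\varepsilon_n(h)+\Gamma+3\eta(\delta,s)\big)/p .
$$

*Moreover, $\mathbf E\Gamma\le(n/s)\rho_n(\mathcal H)+\sqrt{2/s}$.*

**Proof** Let $\Phi=\sup_h(p\,\varepsilon_P(h)-\hat\varepsilon_n(h))$. The training error is the average of the errors on all subsamples of size $s$, and $\mathbf P(h(x_i)\in L_i)=p\,\varepsilon_P(h)$. Two applications of Jensen's inequality give

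$$
\mathbf E\Phi\le\mathbf E\sup_h\big(p\,\varepsilon_P(h)-\hat\varepsilon_s(h)\big)\le\mathbf E\Gamma .
$$

Changing one example and its list changes $\Phi$ by at most $1/n$ and $\Gamma$ by at most $1/s$. By the bounded difference inequality (McDiarmid, 1989), each of $\Phi\le\mathbf E\Phi+\eta(\delta,n)$ and $\mathbf E\Gamma\le\Gamma+\sqrt2\,\eta(\delta,s)$ fails with probability at most $\delta/2$. This proves the first claim.

For the second, $\mathbf 1[h(x_i)\in L_i]\le\ell_i(h)$. Exchangeability and (3) yield

$$
s\,\mathbf E\Gamma\le\mathbf E\sup_h\Big|\sum_{i\le2s}b_i\ell_i(h)\Big|\le n\rho_n(\mathcal H)+\sqrt{2s}. \qquad\blacksquare
$$

Since $\Gamma$ concentrates around its mean, this gives a valid procedure whose output is at most (1) plus $o(1)$, with probability tending to one, whenever $\rho_n(\mathcal H)\le\rho$.

### 2.2 Related Work

The statistic $\Gamma$ is a multi-class form of the maximum discrepancy of Bartlett et al. (2002). Replacing a cost vector by several ordinary examples is the data space expansion of Abe et al. (2004). A factor $K-1$ also appears in the random-label bound of Garg et al. (2021), which concerns the particular classifier trained on a mixture of clean and randomly labeled data. Theorem 3 combines these familiar ideas. Our contribution is that it cannot be improved.

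Daniely et al. (2015) show that different multi-class ERM rules can have different sample complexities. Daskalakis and Golowich (2024) prove lower bounds for multi-class learning with an ERM oracle. Those results concern learning, and their separations require a growing number of classes. Ours concern the certification of error and arise already for $K=3$. We know of no earlier lower bound for obtaining multi-class penalties from ordinary ERM.

Hiding a random set from adaptive queries is a standard technique, used for example by Svitkina and Fleischer (2011). Encoding NP witnesses by list-decodable codes is due to Kumar and Sivakumar (1999), and our decoder follows the treatment of Reed–Solomon and Hadamard concatenation by Guruswami and Sudan (2000). Section 5 draws on likelihood-weighted selection (Cuff, 2013), sample compression (Littlestone and Warmuth, 1986), and chaining (Dudley, 1978).

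## 3. Hiding Hypotheses from a Risk Minimizer

In all our lower bounds $\mathcal X$ is finite, $x$ is uniform on $\mathcal X$, and the true label is always $0$. The losses of $h$ then depend only on its *zero set* $h^{-1}(0)$. A class may therefore allow arbitrary wrong labels at no cost in Rademacher penalty. Such a class scores well on narrow calls and can conceal hypotheses that overfit.

### 3.1 Decoy Classes

For a family $\mathcal B$ of subsets of $\mathcal X$, let $\mathcal D(\mathcal B,m)$ consist of all hypotheses whose zero set differs from some member of $\mathcal B$ in at most $m$ points.

Fix a call. For each input $x$ carrying positive weight, put

$$
a_x=w(x,0),\qquad b_x=\max_{y\ne0}w(x,y),\qquad d_x=|a_x-b_x|.
$$

If $a_x\ge b_x$, say that $x$ has *type 1* and let $Y_x=\{0\}$. Otherwise $x$ has *type 2*, and $Y_x=\{y\ne0:w(x,y)>0\}$. Every hypothesis satisfies

$$
w(x,h(x))\le\min(a_x,b_x)+d_x\mathbf 1[h(x)\in Y_x]. \tag{4}
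$$

A set $A$ *serves* $x$ if $x$ has type 1 and lies in $A$, or has type 2 and lies outside $A$. Let $h_A$ predict $0$ on $A$ and a heaviest nonzero label elsewhere. It is a best hypothesis with zero set $A$, and

$$
w(x,h_A(x))=\min(a_x,b_x)+d_x\mathbf 1[A\text{ serves }x]. \tag{5}
$$

**Lemma 4** *Let $A$ be a random set that always differs from some member of $\mathcal B$ in at most $m_0$ points. Let $E$ be a set of inputs of the call. Suppose that $A$ serves each $x\in E$ with probability at least $\pi_x+\gamma$ and always serves the other inputs of the call. Order $E$ by decreasing $d_x$, and let $E_k$ be its first $k$ elements. If $h$ outscores every member of $\mathcal D(\mathcal B,m_0+m_1)$, then for some $k>m_1$,*

$$
\sum_{x\in E_k}\big(\mathbf 1[h(x)\in Y_x]-\pi_x\big)>\gamma k. \tag{6}
$$

**Proof** Alter $A$ so that it serves the first $\lfloor m_1\rfloor$ elements of $E$, or all of $E$ if it has fewer. Then $h_A\in\mathcal D(\mathcal B,m_0+m_1)$. Suppose that (6) fails for all $k>m_1$. Then for every $k$,

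$$
\sum_{x\in E_k}\mathbf 1[h(x)\in Y_x]\le\sum_{x\in E_k}\mathbf P(A\text{ serves }x).
$$

The weights $d_x$ are nonnegative and nonincreasing along $E$. Summation by parts gives the same inequality over $E$ with each term multiplied by $d_x$. Outside $E$ it holds term by term. By (4) and (5), $w(h)\le\mathbf E\,w(h_A)$, a contradiction. $\blacksquare$

### 3.2 The Construction

Fix $K$, $t$, $\sigma$, and numbers $\rho>0$ and $0\le\tau<\beta<1$ such that $\beta$ is smaller than (1). Equivalently,

$$
p\beta<\tau+2\rho/\sigma. \tag{7}
$$

Let $\Delta=\max(0,p\beta-\tau)$. Choose a rational $\gamma>0$ with $\sigma\Delta/2+8\gamma\le\rho$. If $p\beta<\tau$, require also $4\gamma\le\tau-p\beta$. Choose a prime $Q\ge\max\{3K/\gamma,\,2/(1-\beta)\}$. These numbers stay fixed, and $n$ is taken sufficiently large.

*The domain.* Let $\mathbb F$ be the field whose size $F$ is the least power of $Q$ with $F\ge n^{3/4}$, and let $\mathcal X=\mathbb F^2$. The expected number of examples that share their input with another example is at most $n^2/F^2\le\sqrt n$. We call the sample *typical* if this number is at most $\gamma n$. This has probability $1-o(1)$.

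*The decoys.* Fix an ordering of $\mathbb F$. Let $\mathcal B$ consist of the preimages of its initial segments under affine maps $\mathbb F^2\to\mathbb F$. Then $\mathcal B$ contains $\emptyset$ and $\mathcal X$, and $|\mathcal B|\le F^3(F+1)$. For a fixed segment and a uniformly random map, the memberships of distinct points are pairwise independent. Put

$$
m=(\sigma\Delta/2+7\gamma)n,\qquad\mathcal D=\mathcal D(\mathcal B,m).
$$

The maximal inequality for finitely many Rademacher sums gives

$$
\rho_n(\mathcal D)\le\sqrt{\frac{2\ln(2|\mathcal B|)}n}+\frac{m+\sqrt n}n\le\rho. \tag{8}
$$

*The hidden hypotheses.* Attach a label set $\Lambda(q)$ to each symbol $q\in\mathbb F_Q$ as follows. Put $0$ into the first $\min\{Q,\lceil(1-\tau)Q\rceil+1\}$ sets. Put one nonzero label into each of the last $\lceil\beta Q\rceil+1$ sets, using the nonzero labels in rotation. No set is empty, because $\beta>\tau$. For a *key* $c:\mathcal X\to\mathbb F_Q$, let

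$$
\mathcal G_c=\{h: h(x)\in\Lambda(c(x))\text{ for all }x\}.
$$

Suppose that each symbol has frequency $1/Q+o(1)$ in $c$. Consider the member of $\mathcal G_c$ that prefers $0$ at the sample inputs and a nonzero label elsewhere. The fraction of symbols that forbid $0$ is either zero or at most $\tau-1/Q$. The fraction that allow a nonzero label is at least $\beta+1/Q$. The sample covers a vanishing part of $\mathcal X$. Hence, with probability $1-o(1)$,

$$
\text{some }h\in\mathcal G_c\text{ has }\hat\varepsilon_n(h)\le\tau\text{ and }\varepsilon_P(h)\ge\beta. \tag{9}
$$

Given a call, let $\pi_x$ be the fraction of symbols $q$ for which $\Lambda(q)$ meets $Y_x$. Each nonzero label lies in at most $\beta Q/(K-1)+3$ of the sets. Thus

$$
\pi_x\le1-\tau+\gamma\quad\text{(type 1)},\qquad \pi_x\le p\beta\,|Y_x|/t+\gamma\quad\text{(type 2)}. \tag{10}
$$

**Lemma 5** *Consider a $(t,\sigma)$-call on a typical sample. Let $E$ consist of its inputs that carry at most $t$ labels and have $\pi_x+2\gamma<1$. If $h$ outscores every member of $\mathcal D$, then (6) holds for some $k>\gamma n$.*

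**Proof** At most $\gamma n$ inputs carry more than $t$ labels. Set them aside. Among the others, let $n_1$ be the number of type 1 inputs, and let $n_2$ be the sum of $|Y_x|/t$ over the type 2 inputs. Then $n_1+n_2\le n$, and $n_1+tn_2$ is at most the length of the call. Consequently $\min(n_1,n_2)\le\sigma n/2$.

Draw $A\in\mathcal B$ with pairwise independent memberships. Choose its membership probability within $1/F\le\gamma$ of $1-p\beta$ if $n_1\le n_2$, and within $1/F$ of $1-\tau$ otherwise. We want $x$ to be served with probability at least $\min(1,\pi_x+2\gamma)$. By (10), the shortfall is at most the following.

| | type 1 | type 2 |
|---|---|---|
| $n_1\le n_2$ | $\Delta+4\gamma$ | $4\gamma$ |
| $n_1>n_2$ | $4\gamma$ | $\Delta\lvert Y_x\rvert/t+4\gamma$ |

In either case the shortfalls sum to at most $(\sigma\Delta/2+4\gamma)n$.

Using independent coins, switch the membership of each unserved input with the probability that exactly removes its shortfall. The switch indicators are pairwise independent. By Chebyshev's inequality, their sum exceeds $(\sigma\Delta/2+5\gamma)n$ with probability at most $1/(\gamma^2n)\le\gamma$. Condition on this not happening. Each $x\in E$ is still served with probability at least $\pi_x+\gamma$, and the inputs with $\pi_x+2\gamma\ge1$ are always served.

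Finally, make $A$ serve the inputs set aside. Lemma 4 now applies with $m_0=(\sigma\Delta/2+6\gamma)n$ and $m_1=\gamma n$. $\blacksquare$

**Theorem 6** *Fix parameters as above, satisfying (7). Then $\rho_n(\mathcal D)\le\rho$ for large $n$. Nevertheless, every procedure that is valid at level $\tau$ and makes at most $\exp(\gamma^3n)$ calls, all of them $(t,\sigma)$-calls, outputs $B\ge\beta$ on $\mathcal D$ with probability at least $1-\delta-o(1)$. The oracle may be taken to break ties by a fixed ordering of the hypotheses.*

**Proof** The first claim is (8). Order all hypotheses with those of $\mathcal D$ first. Choose a uniformly random key $c$. Run the procedure on $\mathcal D$ and on $\mathcal D\cup\mathcal G_c$, using the same sample and coins. The runs coincide unless a member of $\mathcal G_c$ outscores $\mathcal D$ on some call of the first run.

The first run is independent of $c$. Fix it, and suppose that its sample is typical. For each of its calls, the indicators $\mathbf 1[\Lambda(c(x))\cap Y_x\ne\emptyset]$ are independent with means $\pi_x$. They dominate $\mathbf 1[h(x)\in Y_x]$ for all $h\in\mathcal G_c$. By Lemma 5, Hoeffding's inequality, and a union bound over $k$, some member of $\mathcal G_c$ outscores $\mathcal D$ on this call with probability at most $n\exp(-2\gamma^3n)$.

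Thus the runs coincide with probability $1-o(1)$. The random key has symbol frequencies $1/Q+o(1)$ with probability $1-o(1)$, so (9) applies. Validity on $\mathcal D\cup\mathcal G_c$ gives $\mathbf P(B<\beta)\le\delta+o(1)$. $\blacksquare$

Theorems 3 and 6 establish (1). Three special cases, each truncated at one, are worth noting.

- With unrestricted calls the optimum is $\tau+2\rho$, so the leading terms of (2) cannot be improved in this model.
- With relabelings it is $(K-1)(\tau+2\rho)$.
- With arbitrary conflicting labels, but calls no longer than the sample, it is $\tau+K\rho$.

## 4. Easy Minimization with a Hard Penalty

Theorem 6 leaves open whether a description of the class would help. We now let the keys encode the satisfying assignments of a formula. A call on which a hidden hypothesis wins must be correlated with its key, and the minimizer will recover the key from that correlation.

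We need the following form of the weighted polynomial reconstruction theorem.

**Lemma 7 (Guruswami and Sudan, 1999)** *Let $\mathbb F$ be a finite field, let $\kappa\ge1$, and let $\mu:\mathbb F^2\to\{0,1,2,\dots\}$. All polynomials $f$ of degree at most $\kappa$ with*

$$
\sum_{z}\mu(z,f(z))>2\Big(\kappa\sum_{z,a}\mu(z,a)^2\Big)^{1/2}
$$

*can be listed in time polynomial in $|\mathbb F|$, $\kappa$, and $\sum_{z,a}\mu(z,a)$.*

Keep the construction of Section 3.2, with rational parameters. Let $\varphi$ be a Boolean formula of length $\kappa$, regarded as having $\kappa$ variables, and put $n=\kappa^5$. Then $\kappa F=o(n)$.

Identify $\mathbb F$ with a vector space over $\mathbb F_Q$, and for $a,v\in\mathbb F$ define

$$
[a,v]=v_1+a_1+\sum_{i\ge2}a_iv_i\in\mathbb F_Q .
$$

An assignment $\omega\in\{0,1\}^\kappa$ determines the polynomial $f_\omega(z)=\sum_i\omega_iz^{i-1}$ and the key $c_\omega(z,v)=[f_\omega(z),v]$. Because of the term $v_1$, each symbol has frequency exactly $1/Q$ in this key. Let

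$$
\mathcal H_\varphi=\mathcal D\cup\bigcup_{\omega\text{ satisfies }\varphi}\mathcal G_{c_\omega}.
$$

**Theorem 8** *For fixed rational parameters as in Section 3.2 and all sufficiently long formulas, the following hold.*

1. *Given $\varphi$, a polynomial-time algorithm finds an exact risk minimizer in $\mathcal H_\varphi$ for every $(t,\sigma)$-call with rational weights on a typical sample.*
2. *If $p\beta<\tau$, such an algorithm exists also for all rationally weighted samples over $\mathcal X$, of any size, with at most $t$ labels per input.*
3. *If $\varphi$ is unsatisfiable, then $\rho_n(\mathcal H_\varphi)\le\rho$. If it is satisfiable, then with probability $1-o(1)$ some $h\in\mathcal H_\varphi$ has $\hat\varepsilon_n(h)\le\tau$ and $\varepsilon_P(h)\ge\beta$.*

**Proof** Claim 3 follows from (8) and (9).

For claim 1, first optimize over $\mathcal D$. By (5), it suffices to take each of the polynomially many sets in $\mathcal B$ and switch up to $\lfloor m\rfloor$ unserved inputs with the largest $d_x$. Optimizing over one class $\mathcal G_{c_\omega}$ is also easy, since it can be done input by input. It remains to list, in polynomial time, a set containing every $\omega$ for which $\mathcal G_{c_\omega}$ outscores $\mathcal D$.

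Take $E$ from Lemma 5. For each prefix $E_k$ with $k>\gamma n$, compute

$$
u(z,a)=\sum_{v:\,(z,v)\in E_k}\Big(\mathbf 1\big[\Lambda([a,v])\cap Y_{(z,v)}\ne\emptyset\big]-\pi_{(z,v)}\Big),\qquad z,a\in\mathbb F.
$$

Fix $z$ and let $a$ be uniform. Each term has mean zero and absolute value at most one. If $v$ and $v'$ differ outside their first coordinate, then $[a,v]$ and $[a,v']$ are independent. Each term is therefore correlated with at most $Q$ terms, including itself. Summing second moments gives

$$
\sum_{z,a}u(z,a)^2\le FQk .
$$

The numbers $\mu(z,a)=Q\max\{0,u(z,a)\}$ are polynomially bounded integers, and their squares sum to at most $FQ^3k$.

If $\mathcal G_{c_\omega}$ outscores $\mathcal D$, Lemma 5 gives a prefix for which

$$
\sum_z\mu(z,f_\omega(z))>Q\gamma k>2\sqrt{\kappa FQ^3k}.
$$

The last inequality holds because $k>\gamma n$ and $\kappa F=o(n)$. Applying Lemma 7 to every prefix thus lists all the required polynomials. We keep those that encode satisfying assignments, optimize over their classes, and return the best hypothesis found, including the one from $\mathcal D$.

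For claim 2, let $E$ contain all inputs of positive weight. Let $A=\mathcal X$ with probability $1-\tau+2\gamma$, and $A=\emptyset$ otherwise. By (10) and $4\gamma\le\tau-p\beta$, each input is served with probability at least $\pi_x+\gamma$. Lemma 4 places no restriction on the number of inputs. With $m_0=0$ and $m_1=\gamma n$ it replaces Lemma 5 in the argument above. $\blacksquare$

Suppose that a randomized polynomial-time algorithm, given $\varphi$ and the sample, is valid at level $\tau$ on these classes with $\delta\le1/4$. On satisfiable formulas it outputs $B<\beta$ with probability at most $1/4+o(1)$. If it did so with probability at least $1/2$ whenever $\rho_n(\mathcal H_\varphi)\le\rho$, repetition would decide satisfiability. Hence (1) cannot be improved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Corollary 9** *Fix $K\ge3$ and $0<\rho<1/8$. There is a family of classes with a polynomial-time exact ERM algorithm for all samples without conflicting labels, for which it is NP-hard to distinguish*

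$$
\rho_n(\mathcal H)\le\rho\qquad\text{from}\qquad\rho_n(\mathcal H)\ge\frac{K-2}{2(K-1)}-\rho .
$$

**Proof** We may assume $\rho$ rational. Take $t=\sigma=1$, $\beta$ close to one, and $\tau$ slightly above $p\beta$. For satisfiable $\varphi$, the symmetrization inequality gives

$$
2\rho_n(\mathcal H_\varphi)\ge\mathbf E\sup_h|\varepsilon_P(h)-\hat\varepsilon_n(h)|\ge\beta-\tau-o(1).
$$

The difference $\beta-\tau$ can be made arbitrarily close to $1-p=(K-2)/(K-1)$. $\blacksquare$

## 5. Bounds for a Given Hypothesis

Often only the final hypothesis needs a guarantee. Suppose that an arbitrary, possibly randomized, rule selects $h\in\mathcal H$ from the sample, and that the procedure is also given $h(x_1),\dots,h(x_n)$. We say that the procedure *certifies a given hypothesis* if $\mathbf P(\varepsilon_P(h)>B)\le\delta$ for every class, distribution, oracle, and selection rule. In this section calls have width at most $t$ and no length restriction.

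### 5.1 A Square-Root Lower Bound

**Theorem 10** *Fix $K\ge3$ and $t\le K-2$, and let $6/\sqrt n\le\rho\le1$. Suppose that a procedure certifies a given hypothesis using at most $\exp((1-p)^2\rho n/32)$ calls. Then there is an instance with $\rho_n(\mathcal H)\le\rho$ on which, with probability at least $1-\delta-o(1)$,*

$$
B\ge\hat\varepsilon_n(h)+(1-p)\sqrt\rho/32 .
$$

**Proof** Let $|\mathcal X|=n^3$. The inputs are distinct except with probability at most $1/n$, and we assume this below. Put

$$
\gamma=\frac{1-p}4,\qquad\theta=\frac{\gamma\sqrt\rho}4,\qquad M=\big\lceil ne^{4\theta^2n}\big\rceil,\qquad\mathcal D'=\mathcal D(\{\emptyset,\mathcal X\},\rho n/2).
$$

A *random hypothesis of rate $\alpha$* predicts, independently at each input, a uniform nonzero label with probability $\alpha$ and $0$ otherwise. We compare two experiments. In both, the oracle uses a fixed ordering that begins with $\mathcal D'$.

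In the first, $\mathcal H=\mathcal D'\cup\{g_0\}$ and $h=g_0$, where $g_0$ has rate $1/2-\theta$. For every $g_0$, allowing for repeated inputs,

$$
\rho_n(\mathcal H)\le\rho/2+2/\sqrt n+1/n\le\rho.
$$

In the second, $\mathcal H=\mathcal D'\cup\{g_1,\dots,g_M\}$, where the $g_j$ are independent and have rate $1/2$. We select $h=g_J$, choosing $J=j$ with probability proportional to

$$
\lambda_j=\prod_{i=1}^n(1+2\theta)^{1-\ell_i(g_j)}(1-2\theta)^{\ell_i(g_j)} .
$$

Except with probability at most $Me^{-2n}=o(1)$, all $g_j$ have generalization error at least $1/2-1/n$. Thus $B\ge1/2-1/n$ with probability at least $1-\delta-o(1)$.

Modify the second experiment by making $J$ uniform and giving $g_J$ rate $1/2-\theta$ on the sample inputs. Relative to the original law of $g_1,\dots,g_M$, this replaces the selection weight $\lambda_J/\sum_j\lambda_j$ by $\lambda_J/M$. Since $\mathbf E\lambda_j=1$ and $\mathbf E\lambda_j^2=(1+4\theta^2)^n$, the total variation distance is

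$$
\frac12\,\mathbf E\Big|\frac1M\sum_j\lambda_j-1\Big|\le n^{-1/2}.
$$

Couple the modified experiment with the first so that $g_J=g_0$ on the sample. The runs agree unless some $g_j$ with $j\ne J$ outscores $\mathcal D'$ on a call of the first run. These hypotheses are independent of that run.

For each of them, $\pi_x=\mathbf P(g_j(x)\in Y_x)$ is $1/2$ at type 1 inputs and at most $p/2$ at type 2 inputs. Let $A=\mathcal X$ with probability $1/2+\gamma$, and $A=\emptyset$ otherwise. Then $A$ serves every input with probability at least $\pi_x+\gamma$. By Lemma 4, with $m_0=0$ and $m_1=\rho n/2$, and Hoeffding's inequality, the runs differ with probability at most

$$
e^{\gamma^2\rho n/2}\cdot M\cdot ne^{-\gamma^2\rho n}\le2n^2e^{-\gamma^2\rho n/4}=o(1).
$$

Hence $B\ge1/2-1/n$ with probability at least $1-\delta-o(1)$ in the first experiment too. There $\hat\varepsilon_n(g_0)\le1/2-3\theta/4$ with probability $1-o(1)$. Together these give $B-\hat\varepsilon_n(g_0)\ge\theta/2$ for large $n$. By averaging, some fixed $g_0$ has the required property. $\blacksquare$

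### 5.2 A Matching Procedure

Assume that $n$ is even. The following procedure tests how strongly a few correct predictions of $h$ force its other correct predictions.

1. Shuffle the sample. Let $I$ be the set of positions at which $h$ is correct, and let $I_k=I\cap\{1,\dots,k\}$.
2. For each power of two $k\le n/2$, make one call. Give the positions in $I_k$ their true labels with weight $n$. Give each position in $I\setminus I_k$ a uniformly random set of $t$ wrong labels with unit weights. Let $M_k$ be the number of these sets matched by the answer.
3. Let $d$ be the least power of two such that $d\ge\sqrt n$ and $d\ge2k(M_k+\sqrt n)/(pn)$ for all these $k$.
4. Output $B=\hat\varepsilon_n(h)+C\sqrt{d/n}$.

**Theorem 11** *There are absolute constants $C,C'$ such that, for even $n\ge n_0(\delta)$, this procedure certifies a given hypothesis with at most $\log_2n$ calls, and*

$$
\mathbf E\big[B-\hat\varepsilon_n(h)\big]\le C'\sqrt{\big(\rho_n(\mathcal H)+n^{-1/2}\big)/p}.
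$$

**Proof** We use the following consequence of the Chernoff bounds, which hold also for sampling without replacement (Hoeffding, 1963). If $Z$ is binomial or hypergeometric, each of

$$
Z\le2\mathbf EZ+2u,\qquad Z\ge\mathbf EZ/2-u \tag{11}
$$

fails with probability at most $e^{-u}$.

Let $\mathcal V_k$ consist of the hypotheses that are correct on $I_k$, and let $e_k$ be the largest number of errors on $I$ made by one of them. Since $h\in\mathcal V_k$, the heavy weights force the oracle to optimize over $\mathcal V_k$. Thus $M_k\le e_k$, and $M_k$ is at least a binomial variable with parameters $e_k$ and $p$. By (11), except with probability at most $e^{-\sqrt n}\log_2n$,

$$
ke_k/n\le d\quad\text{for all }k\text{ in step 2}. \tag{12}
$$

*Size of the bound.* Let $W=\max_k ke_k/n$. Then $d\le4(W+\sqrt n)/p$. Condition on the unshuffled sample and on $h$. For $g\in\mathcal H$, put $f_i(g)=\ell_i(g)\mathbf 1[i\in I]$ and

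$$
Z_k(g)=\frac1{n-k}\sum_{i>k}f_i(g)-\frac1n\sum_{i}f_i(g).
$$

As the shuffle is revealed, $Z_k(g)$ is a martingale, so $\sup_g|Z_k(g)|$ is a submartingale. For $g\in\mathcal V_k$ the first $k$ values $f_i(g)$ vanish. This gives $ke_k/n\le n\sup_g|Z_k(g)|$.

Also, $nZ_{n/2}(g)$ is a sum with balanced random signs. Doob's inequality, (3), and averaging over the sample and $h$ give

$$
\mathbf P(W\ge u)\le(n\rho_n(\mathcal H)+\sqrt n)/u.
$$

Hence $\mathbf E\sqrt W\le2(n\rho_n(\mathcal H)+\sqrt n)^{1/2}$, which proves the size claim.

*Validity.* If $d>n/2$ and $C\ge2$, then $B\ge1$. We therefore fix a power of two $d\in[\sqrt n,n/2]$, and take a union bound over these values below. Let $k_j=2^jd$ for $0\le j\le J$, where $J$ is maximal with $k_J\le n/2$. Let $T$ be the second half of the shuffled sample and $\hat\varepsilon_T$ the error on it.

For a set $U$ of positions in the first half, let $g(U)$ be correct on $U$ and have generalization error within $1/n$ of the supremum over such hypotheses, if any exist. The choice depends only on the examples in $U$. Put $g_j=g(I_{k_j})$. Then

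$$
\varepsilon_P(h)\le\varepsilon_P(g_j)+1/n. \tag{13}
$$

Let $v_j$ be the fraction of $T$ on which exactly one of $g_j$ and $h$ errs.

Call a sequence $U_0,\dots,U_j$ *admissible* if all $g(U_i)$ exist, $U_0\subseteq\{1,\dots,d\}$, and each $U_{i+1}$ extends $U_i$ as follows. The added positions lie in $(k_i,k_{i+1}]$ and differ in at most $22d$ places from the positions of that block on which $g(U_i)$ is correct. The admissible sequences depend only on the first half of the sample. Since $\sum_{u\le22d}\binom{2^id}{u}\le e^d2^{22di}$, there are at most $\exp(8d(j+1)^2)$ of length $j+1$.

Except with probability $O(e^{-\sqrt n}\log^2n)$, the following hold for all choices of $d$ and $j$.

(a) $\hat\varepsilon_T(h)\le\hat\varepsilon_n(h)+\sqrt{d/n}$. This is Hoeffding's inequality for the shuffle.

(b) For $j<J$, the losses of $g_j$ and $h$ differ in at most $4k_jv_j+6d$ positions of $(k_j,k_{j+1}]$. To see this, condition on the unshuffled sample, $h$, and the first $k_j$ positions. This fixes $g_j$. If the losses differ on a fraction $\nu$ of the remaining examples, (11) bounds the count in the block by $2k_j\nu+2d$ and gives $\nu\le2v_j+4d/n$.

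(c) For an admissible sequence $U_0,\dots,U_j$, let $f$ be the loss of $g(U_j)$ minus that of $g(U_{j-1})$, subtracting nothing if $j=0$. Write $Pf$ and $P_Tf$ for its expectation and its average on $T$. Then

$$
Pf-P_Tf\le C_1\big(\sqrt{a_jP_T|f|}+a_j\big),\qquad a_j=d(j+1)^2/n,
$$

for an absolute constant $C_1$. Indeed, $T$ is independent of the first half. Apply Bernstein's inequality to $f$ and (11) to $|f|$, both with failure probability $\exp(-9d(j+1)^2)$, and sum over the admissible sequences.

Now assume (12) and (a)–(c), and take the $d$ chosen by the procedure. By (12), the fraction of $T$ on which $g_j$ errs and $h$ does not is at most $2^{1-j}$. With $u_j=\max\{0,\hat\varepsilon_T(h)-\hat\varepsilon_T(g_j)\}$, it follows that

$$
v_j\le2^{2-j}+u_j .
$$

Let $j^*$ be the first index with $u_j>0$, or $J$ if there is none. For $j<j^*$, the count in (b) is at most $22d$. Hence $I_{k_0},\dots,I_{k_{j^*}}$ is admissible.

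Along this sequence, $P_T|f|\le12\cdot2^{-j}+u_j$. For $j\ge1$ this follows from $P_T|f|\le v_j+v_{j-1}$, and for $j=0$ it is trivial. Sum (c) over $j\le j^*$ and use $C_1\sqrt{a_ju_j}\le u_j+C_1^2a_j/4$. We obtain

$$
\varepsilon_P(g_{j^*})-\hat\varepsilon_T(g_{j^*})\le u_{j^*}+C_2\sum_{j\le J}\big(\sqrt{2^{-j}a_j}+a_j\big)\le u_{j^*}+C_3\sqrt{d/n}.
$$

The last step uses $a_j\le(j+1)^22^{-j/2}\sqrt{d/n}$, which holds because $2^j\le n/d$.

Finally, $\hat\varepsilon_T(g_{j^*})+u_{j^*}\le\hat\varepsilon_T(h)+8d/n$. This is immediate if $u_{j^*}>0$. Otherwise $j^*=J$, and it follows from $2^{1-J}<8d/n$. Combining these inequalities with (13) and (a) gives $\varepsilon_P(h)\le B$ for a sufficiently large absolute constant $C$. $\blacksquare$

## 6. Conclusion

The complement labels of Kääriäinen et al. (2004) cannot in general be replaced by relabeling. For bounds based on training error, formula (1) gives the exact asymptotic price of narrower or shorter calls, and a single call attains it. For a given hypothesis, at fixed $K$, omitting even one of the $K-1$ wrong labels turns the penalty into its square root in the worst case.

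Our hard classes are constructed for the purpose. The results do not affect algorithms such as reduced error pruning, which handle complement labels directly. They show that this ability is a real additional property of those algorithms.

Two questions remain open. Theorems 10 and 11 do not match in their dependence on $K$. Also, the hypothesis selected in Theorem 10 need not minimize training error, so a smaller penalty may be possible when only the minimizer's own output has to be certified.
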